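# Fourth-order accuracy of convex best $C^1$ interpolation on arbitrary grids

Claude

*Autonomous unpublished manuscript*

**Summary.** The convex best $C^1$ interpolant minimizes $\|s''\|_2$ among the convex cubic $C^1$ splines through given data. We ask how well it approximates the convex function $f\in W^{4,\infty}$ from which the data are sampled. The matrices that govern it need not be diagonally dominant, and its Lipschitz constant can grow linearly with the number of nodes. We prove that nevertheless, whenever it exists, its error is at most $\frac{49}{384}h^4\|f^{(4)}\|_\infty$, provided that the end slopes of $f$ are prescribed or $f''$ vanishes at the ends. Neither a positive lower bound for $f''$ nor a restriction on the grid is needed. The same order holds for every higher degree and for convex best interpolation in $W^{2,2}$, where the interpolant always exists. In $W^{2,2}$, under the same end conditions, the second derivative also converges uniformly with order $h^2$. For cubic splines this last estimate is false. There we show that, with free ends, $\|s''\|_2^2$ is at most $1+r$ times its value for the natural spline, where $r$ is the local mesh ratio, and that this factor is sharp.

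*Mathematics Subject Classification:* 41A29, 41A25, 41A15, 65D07

## 1 Introduction

Let $\Delta: a=x_0<x_1<\dots<x_n=b$, $n\ge2$, be a grid carrying data $y_0,\dots,y_n$, and put
$$I_i:=[x_{i-1},x_i],\qquad h_i:=x_i-x_{i-1},\qquad h:=\max_i h_i,\qquad \tau_i:=(y_i-y_{i-1})/h_i .$$
For $3\le k<\infty$ let $V_k$ be the space of $C^1$ splines of degree at most $k$ on $\Delta$, and let $V_\infty:=W^{2,2}[a,b]$. We study the problem
$$\text{minimize }\|s''\|_2\quad\text{subject to}\quad s(x_i)=y_i\ \ (0\le i\le n),\quad s\text{ convex},\quad s\in V_k. \tag{1}$$
If it is feasible, it has a unique solution. For $k=3$ this is the convex best $C^1$ interpolant, and in terms of the slopes $m_i:=s'(x_i)$ convexity means
$$2m_{i-1}+m_i\le3\tau_i\le m_{i-1}+2m_i,\qquad i=1,\dots,n. \tag{2}$$

We think of the data as values of a convex function $f\in W^{4,\infty}[a,b]$. Problem (1) as stated has *free ends*. It has *clamped ends* if the conditions $s'(a)=f'(a)$, $s'(b)=f'(b)$ are added. For $k=\infty$ the function $f$ itself is feasible, while for finite $k$ there may be no feasible function [11].

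The literature on (1) deals mainly with characterizing and computing the solution. For $k=\infty$ see [10,9,5]. For $k=3$ an unconstrained dual program was developed in [3,4]. Qi and Qi [12] proved local finite termination of Newton's method for it under a condition on the dual solution; see also [13]. They showed that under this condition every generalized Hessian is, up to a fixed factor, a positive definite tridiagonal matrix with rows
$$\bigl(h_i,\ 2(h_i+h_{i+1}),\ h_{i+1}\bigr)\qquad\text{or}\qquad\bigl(h_i,\ \tfrac12(h_i+h_{i+1}),\ h_{i+1}\bigr). \tag{3}$$

The second kind of row raises a question about the interpolant itself. Suppose that $y_i=f(x_i)$ and that
$$\text{the ends are clamped, or they are free and } f''(a)=f''(b)=0. \tag{4}$$
Without the convexity constraint, the solution is the complete or natural cubic spline $\sigma$. Hall and Meyer [7] proved that on every grid
$$\|\sigma^{(j)}-f^{(j)}\|_\infty\le C_j\,h^{4-j}\|f^{(4)}\|_\infty,\qquad C_0=\tfrac5{384},\quad C_1=\tfrac1{24},\quad C_2=\tfrac38, \tag{5}$$
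with $C_0$ and $C_1$ optimal. Such bounds go back to [2] and rest on the diagonal dominance of the first kind of row in (3). The second kind is not dominant, and Example 3.1 shows that stability is really lost. Does the convex best interpolant lose accuracy as well?

We show that the order four survives. Under (4), whenever (1) is feasible,
$$\|s^{(j)}-f^{(j)}\|_\infty\le C\,h^{4-j}\|f^{(4)}\|_\infty,\qquad j=0,1, \tag{6}$$
with one constant $C$ for all grids and all $3\le k\le\infty$ (Corollary 3.4). This follows from a local estimate, Theorem 3.3, which also covers inexact data and free ends with $f''\ne0$. The proof is a maximum principle in which the inequality $f''\ge0$ supplies the missing dominance. For $j=2$ the answer depends on the space: (6) holds for $k=\infty$ (Theorem 4.1) and fails for $k=3$ (Example 4.2).

The closest earlier results that we know are the following.

- If $\min f''\ge\frac38h^2\|f^{(4)}\|_\infty$, then $\sigma$ is convex by (5), so $s=\sigma$. The difficulty therefore lies with functions whose second derivative is small or zero somewhere.
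- For $k=\infty$ there is the Hilbert space approach to constrained splines, for which see Utreras [14]. Since $s''$ is the projection of $\sigma''$ onto a convex set containing $f''$, we have $\|s''-f''\|_2\le\|\sigma''-f''\|_2$. This gives $\|s-f\|_2=O(h^4)$ and $\|s-f\|_\infty=O(h^{7/2})$. It gives no uniform bound for $s''$, and it does not apply for finite $k$, where $f$ is not admissible.
- The convex spline approximants of [1,8] are not required to interpolate.
- For monotone piecewise cubic interpolation, it is shown in [6] that a standard method has only order three, and a fourth-order method is constructed.

Section 2 derives the optimality conditions in a form that is independent of $k$. Section 3 proves (6). Section 4 treats the second derivative and includes a sharp bound for $\|s''\|_2$ in the cubic case. Section 5 contains conclusions.

## 2 The multipliers

We write $t^\pm:=\max(\pm t,0)$. The letter $C$ denotes absolute constants. Let $B_0,\dots,B_n$ be the piecewise linear hat functions on $\Delta$, with $B_i(x_j)=\delta_{ij}$. Put $\mathcal N:=\{1,\dots,n-1\}$ for free ends and $\mathcal N:=\{0,\dots,n\}$ for clamped ends. For $u\in W^{2,2}$, integration by parts gives
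$$\int_{I_j}u''B_{j-1}=u[x_{j-1},x_j]-u'(x_{j-1}),\qquad\int_{I_j}u''B_j=u'(x_j)-u[x_{j-1},x_j]. \tag{7}$$

This has two consequences. First, up to adding an affine function to $s$, the interpolation and end conditions amount to prescribing the *moments* $\int s''B_i$, $i\in\mathcal N$. Second, if $Hu$ is the piecewise cubic Hermite interpolant of $u$, then on each $I_j$ the function $(Hu)''$ is the orthogonal projection of $u''$ onto the linear functions.

For the solution $s$ of (1) we set
$$z:=(Hs)'',\qquad\alpha_i:=z(x_i+),\qquad\beta_i:=z(x_i-).$$
If $k=3$, then $z=s''$. For $k>3$ the numbers $\alpha_i,\beta_i$ can be negative.

**Lemma 2.1** *Let $3\le k\le\infty$ and let (1) be feasible. There are numbers $\lambda_0,\dots,\lambda_n$, with $\lambda_i=0$ for $i\notin\mathcal N$, such that for $j=1,\dots,n$:*

(i) *if $\lambda_{j-1}\ge0$ and $\lambda_j\ge0$, then $\alpha_{j-1}=\lambda_{j-1}$ and $\beta_j=\lambda_j$;*

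(ii) *in all cases, $\alpha_{j-1}\le\lambda_{j-1}^+$ and $\beta_j\le\lambda_j^+$.*

*Proof.* Let $K_j\subset L^2(I_j)$ be the convex cone generated by the restrictions of $B_{j-1}$, $B_j$ and $s''$. Any $u$ that has the moments of $s''$ and satisfies $u|_{I_j}\in K_j$ for all $j$ is the second derivative of a feasible function. So $s''$ minimizes $\frac12\|u\|_2^2$ among these $u$.

This is a finite-dimensional convex program with linear constraints, so it has Lagrange multipliers. That is, there is $\lambda=\sum_{i\in\mathcal N}\lambda_iB_i$ such that $s''$ minimizes $\int(\frac12u^2-\lambda u)$ subject only to $u|_{I_j}\in K_j$. Hence $s''|_{I_j}$ is the metric projection of $\lambda|_{I_j}$ onto $K_j$. This proves (i).

For (ii) we work in $L^2(I_j)$. We have $\langle s''-\lambda,u\rangle\ge0$ for all $u\in K_j$, with equality for $u=s''$. Therefore the linear functions $z$ and $w:=z-\lambda$ have nonnegative inner products with $B_{j-1}$ and $B_j$, and
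$$\langle z,w\rangle=\|z\|^2-\langle s'',\lambda\rangle=\|z\|^2-\|s''\|^2\le0 .$$
Let $z_0,w_0$ and $z_1,w_1$ be their values at $x_{j-1}$ and $x_j$. Then $2z_0+z_1\ge0$, $2w_0+w_1\ge0$, and
$$\frac{12}{h_j}\langle z,w\rangle=(2z_0+z_1)(2w_0+w_1)+3z_1w_1 .$$
Thus $z_1w_1=\beta_j(\beta_j-\lambda_j)\le0$, which gives $\beta_j\le\lambda_j^+$. The other end is symmetric. □

For $k=3$ the cone $K_j$ consists of the nonnegative linear functions. The projection onto it acts on end values by
$$(\xi,\zeta)\mapsto\bigl((\xi+\tfrac12\zeta)^+,\,0\bigr)\qquad\text{if }\zeta\le0, \tag{8}$$
and symmetrically if $\xi\le0$. The multiplier condition is also sufficient for optimality. So every $\lambda$ yields, by projection on each interval, the second derivative of a spline that solves (1) for its own data. For free ends, the dual variable of [12] is $p_i=-2\lambda_i$.

## 3 Fourth-order accuracy

We begin with an example that shows what has to be overcome. By (2), every convex cubic $C^1$ interpolant satisfies
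$$m_{i+1}-m_{i-1}\le3(\tau_{i+1}-\tau_i), \tag{9}$$
with equality when $s''(x_i\pm)=0$. In that case an error in $m_{i-1}$ is passed on to $m_{i+1}$ undamped.

**Example 3.1** *Let $k=3$ and $x_i=i$, let $n\ge4$ be even, and let the ends be free. Take $\lambda_i$ near $1$ for odd $i$ and near $-1$ for even $i$, $0<i<n$.*

By (8), the numbers $6\int s''B_i$ depend on $\lambda$ through the tridiagonal matrix with diagonal $4,1,4,\dots,1,4$ and off-diagonal entries $1$. This matrix is positive definite by [12, Lemma 3.2]. Hence for an open set of data we have $s''(x_i\pm)=0$ at all even interior nodes, and so
$$m_{n-1}-m_1=3\sum_{i=2,4,\dots,n-2}(y_{i-1}-2y_i+y_{i+1}).$$
Adding $(-1)^{i+1}\delta$ to each $y_i$, with $\delta>0$ small, changes the right side by $6(n-2)\delta$. One of the two slopes therefore changes by at least $3(n-2)\delta$. By Markov's inequality, $s$ changes by at least $(n-2)\delta/6$ in the maximum norm. Thus (6) cannot be obtained from a uniform stability estimate.

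For the rest of this section $f\in W^{4,\infty}[a,b]$ is convex, $3\le k\le\infty$, and the data are arbitrary, provided that (1) is feasible. Put
$$g:=f'',\qquad g_j:=g(x_j),\qquad e_j:=s'(x_j)-f'(x_j),\qquad\eta_j:=\tau_j-f[x_{j-1},x_j].$$
For $v\in W^{2,\infty}[0,1]$ we have
$$\int_0^1v(t)(3t-1)\,dt=\tfrac12v(1)-\tfrac12\int_0^1v''(t)\,t^2(1-t)\,dt .$$
We apply this to $z-g$ on $I_j$, in both orientations, and use (7). With $\kappa_j:=\frac1{24}h_j^3\|f^{(4)}\|_{L^\infty(I_j)}+3|\eta_j|$ we obtain
$$\bigl|2e_j+e_{j-1}-\tfrac12h_j(\beta_j-g_j)\bigr|\le\kappa_j, \tag{10}$$
$$\bigl|2e_{j-1}+e_j+\tfrac12h_j(\alpha_{j-1}-g_{j-1})\bigr|\le\kappa_j. \tag{11}$$
Since $s$ is convex, $s'(x_{j-1})\le\tau_j$. By (7) this reads
$$e_{j-1}\le\int_{I_j}gB_{j-1}+\eta_j. \tag{12}$$

Let $J_i:=[x_{\max(i-4,0)},x_{\min(i+4,n)}]$ and
$$\rho_i:=\frac1{24}\|f^{(4)}\|_{L^\infty(J_i)}\max_{I_j\subset J_i}h_j^3+3\max_{I_j\subset J_i}|\eta_j| .$$
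For free ends we add $\frac12h_1f''(a)$ to $\rho_0$ and $\frac12h_nf''(b)$ to $\rho_n$. The following lemma takes the place of diagonal dominance.

**Lemma 3.2** *Let $X_i:=\max\{12\rho_i,\ \max_{|j-i|\le4}|e_j|\}$. Then*
$$|e_i|\le\tfrac23X_i+4\rho_i,\qquad i=0,\dots,n. \tag{13}$$

*Proof.* The reflection $x\mapsto-x$ changes the sign of the slope errors, so it suffices to bound $e_i$ from above. Write $X=X_i$, $\rho=\rho_i$ and $M=\|f^{(4)}\|_{L^\infty(J_i)}$. Let $\bar h$ be the largest length of a grid interval in $J_i$. For $I_j\subset J_i$ we have $\kappa_j\le\rho$ and $\frac14M\bar h^3+|\eta_j|\le6\rho$.

Call an index $j$ *tied* if $j\le n-2$ and $\lambda_{j+1}<0$. We claim that for $j\in\{i,i+2\}$ with $j\le n$,
$$e_j\le\tfrac12X+\tfrac12\rho\qquad\text{if } j\text{ is not tied}, \tag{14}$$
$$e_j\le e_{j+2}-\tfrac12h_{j+1}g_{j+1}+2\rho\qquad\text{if } j\text{ is tied}. \tag{15}$$

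To prove (14), suppose first that $0<j<n$ and $\lambda_{j+1}\ge0$. If $\beta_j\le g_j$, then (10) gives $2e_j+e_{j-1}\le\rho$. Otherwise Lemma 2.1(ii) gives $\lambda_j\ge\beta_j>g_j\ge0$. Then $\alpha_j=\lambda_j>g_j$ by Lemma 2.1(i), and (11) on $I_{j+1}$ gives $2e_j+e_{j+1}\le\rho$. Either inequality implies (14).

The remaining indices that are not tied lie at the ends.

- With free ends and $j=n$, we have $\beta_n\le0\le g_n$, and (10) applies as before.
- With free ends and $j=0$, we have $i=0$, $\lambda_1\ge0$ and $\alpha_0=0$. So (11) gives $2e_0+e_1\le\kappa_1+\frac12h_1g_0\le\rho$.
- With clamped ends, $e_0=e_n=0$. If $j=n-1$ and $\lambda_n<0$, then $\beta_n\le0$, and (10) on $I_n$ gives $e_{n-1}\le\rho\le\frac12X$.

This proves (14). If $j$ is tied, then $\beta_{j+1}\le0$ and $\alpha_{j+1}\le0$. From (10) on $I_{j+1}$ and (11) on $I_{j+2}$ we get
$$2e_{j+1}+e_j\le-\tfrac12h_{j+1}g_{j+1}+\rho,\qquad2e_{j+1}+e_{j+2}\ge-\rho .$$
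Subtraction gives (15). We now distinguish four cases.

*Case 1. $i$ is not tied.* Then (14) gives the bound.

*Case 2. $i$ is tied and $i+2$ is not.* Then (15) and (14) give $e_i\le\frac12X+\frac52\rho$.

*Case 3. $i$ and $i+2$ are tied, and $h_{i+1}\le h_{i+3}$.* For $0\le t\le h_{i+1}$ the point $x_{i+1}+t$ lies in $J_i$, and $g$ is nonnegative there. Hence
$$g(x_{i+1}-t)\le g(x_{i+1}-t)+g(x_{i+1}+t)\le2g_{i+1}+Mt^2 .$$
By (12) on $I_{i+1}$,
$$e_i\le h_{i+1}g_{i+1}+\tfrac14M\bar h^3+\eta_{i+1}\le h_{i+1}g_{i+1}+6\rho .$$
Adding twice (15) with $j=i$ eliminates $g_{i+1}$ and gives $3e_i\le2X+10\rho$.

*Case 4. $i$ and $i+2$ are tied, and $h_{i+1}>h_{i+3}$.* On $[x_{i+1},x_{i+3}]$ the function $g$ exceeds its chord by at most $\frac12M\bar h^2$. So $g\le g_{i+1}+g_{i+3}+\frac12M\bar h^2$ there, and (12) on $I_{i+3}$ gives
$$e_{i+2}\le\tfrac12h_{i+3}(g_{i+1}+g_{i+3})+6\rho .$$
With (15) this yields $e_i\le\frac12h_{i+3}g_{i+3}+8\rho$. On the other hand, (15) for $j=i$ and $j=i+2$ yields $e_i\le X-\frac12h_{i+3}g_{i+3}+4\rho$. The mean of these two inequalities is $e_i\le\frac12X+6\rho$. This is at most $\frac23X+4\rho$ because $X\ge12\rho$. □

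**Theorem 3.3** *Let $f\in W^{4,\infty}[a,b]$ be convex and let $3\le k\le\infty$. Suppose that (1), with free or clamped ends, is feasible for the data $y_0,\dots,y_n$. Then its solution satisfies*
$$\max_i|s'(x_i)-f'(x_i)|\le12\max_i\rho_i \tag{16}$$
*and, with $\theta:=(3/4)^{1/4}$,*
$$\|s'-f'\|_{L^\infty(I_i)}+\|s''-f''\|_{L^1(I_i)}\le C\max_j\theta^{|i-j|}\rho_j,\qquad i=1,\dots,n. \tag{17}$$

*Proof.* By (13), for every $j$,
$$|e_j|\le\max\Bigl\{12\rho_j,\ \tfrac23\max_{|l-j|\le4}|e_l|+4\rho_j\Bigr\}.$$
Choosing $j$ with $|e_j|$ largest gives (16). Next fix $i$, and let $Y:=\max_j\theta^{|i-j|}|e_j|$ and $P:=\max_j\theta^{|i-j|}\rho_j$. The same inequality gives $Y\le\max\{12P,\frac89Y+4P\}$, so $Y\le36P$. Hence
$$e:=\max(|e_{i-1}|,|e_i|)\le36P/\theta .$$
It remains to prove $\|s''-g\|_{L^1(I_i)}\le C(e+\rho_i)$, since the bound for $s'-f'$ then follows by integration.

By (10) and (11), $|z-g|\le(6e+2\rho_i)/h_i$ at both ends of $I_i$. On $I_i$ the function $g$ differs from its chord by at most $3\rho_i/h_i$. Since $g\ge0$, it follows that
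$$\|z-g\|_{L^1(I_i)}\le6e+5\rho_i,\qquad\gamma:=\max(\alpha_{i-1}^-,\beta_i^-)\le(6e+2\rho_i)/h_i .$$
We finish by showing that $\|s''-z\|_{L^1(I_i)}\le5h_i\gamma$.

This is trivial for $k=3$, so let $k\ge4$. Let $u\ge0$ be a polynomial of degree at most two on $I_i$ whose projection onto the linear functions is $z$. Replacing $s''$ by $u$ on $I_i$ preserves feasibility. Optimality and Pythagoras' theorem therefore give
$$\|s''-z\|_{L^2(I_i)}\le\|u-z\|_{L^2(I_i)} .$$
If $\gamma=0$, we take $u=z$. Otherwise we may assume $\beta_i=-\gamma$. Then $\alpha:=\alpha_{i-1}\ge2\gamma$, because $\int_{I_i}zB_i\ge0$. Put $t=(x-x_{i-1})/h_i$. If $\alpha\ge5\gamma$, we can take
$$u=z+\gamma(6t^2-6t+1)=(1-t)\bigl(\alpha+\gamma(1-6t)\bigr)\ge0,$$
which gives $\|s''-z\|_{L^1(I_i)}\le h_i\gamma$. If $\alpha<5\gamma$, then
$$\|s''-z\|_{L^1(I_i)}\le\int_{I_i}(s''+|z|)=2\int_{I_i}z^+\le5h_i\gamma .\qquad\square$$

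**Corollary 3.4** *In the setting of Theorem 3.3, let $y_i=f(x_i)$ for all $i$ and assume (4). Then (6) holds, and*
$$\max_i|s'(x_i)-f'(x_i)|\le\tfrac12h^3\|f^{(4)}\|_\infty. \tag{18}$$
*For $k=3$,*
$$\|s-f\|_\infty\le\tfrac{49}{384}h^4\|f^{(4)}\|_\infty. \tag{19}$$

*Proof.* Here $\rho_i\le\frac1{24}h^3\|f^{(4)}\|_\infty$ for all $i$. So (16) gives (18), and (17) gives (6) for $j=1$. The case $j=0$ follows because $s-f$ vanishes at the nodes.

For $k=3$ we have $s-f=H(s-f)+(Hf-f)$. On $I_i$ the first term is $h_it(1-t)\bigl((1-t)e_{i-1}-te_i\bigr)$, which is at most $\frac14h\max_j|e_j|$ in modulus. The second is at most $\frac1{384}h^4\|f^{(4)}\|_\infty$ in modulus. □

**Remarks** (i) Suppose that the data are exact and the ends are free, but (4) fails. Then (17) gives
$$|s(x)-f(x)|\le Ch^4\|f^{(4)}\|_\infty+Ch^2\bigl(f''(a)\,\theta^{(x-a)/h}+f''(b)\,\theta^{(b-x)/h}\bigr).$$
As for the natural spline, the order is four on every compact subinterval of $(a,b)$.

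(ii) Let $k=3$, let the grid be equidistant, and assume (4). If the data are feasible and $|y_i-f(x_i)|\le\delta$, the same computation gives
$$\|s-f\|_\infty\le\tfrac{49}{384}h^4\|f^{(4)}\|_\infty+19\delta .$$
So the factor $n$ of Example 3.1 does not appear in the error bound. With free ends the estimate applies to the convex smoothing spline of [12, Sect. 4] with weights $w_i=1$, since that spline is the convex best interpolant of its own nodal values. In that case $\delta$ is its largest error at the nodes.

(iii) The minimization in (1) is essential. For $f(x)=x^2$ on an equidistant grid, the slopes $m_i=2x_i+(-1)^ih$ satisfy (2), and the resulting convex interpolant has error $h^2/4$.

(iv) The orders in (6) cannot be improved. With clamped ends, adding a large multiple of $x^2$ to $f$ makes $\sigma$ convex, so that $s=\sigma$, and leaves $\sigma-f$ unchanged. In particular the best constant in (19) is at least $\frac5{384}$.

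For $k=3$ convexity does increase the constant in (18). Take $f(x)=x^4$ on the nodes $-2,-1,0,1$ with clamped ends. The slopes $-32,-2,-\frac12,4$ are feasible, and (9) forces $s'(-1)\ge-2=f'(-1)+2$. Hence the best constant in (18) is at least $\frac1{12}$, which is twice the constant $C_1$ in (5).

## 4 The second derivative

In $W^{2,2}$ the last of the three estimates (5) survives as well. We make no attempt to obtain a small constant.

**Theorem 4.1** *Let $f\in W^{4,\infty}[a,b]$ be convex, let $y_i=f(x_i)$, and assume (4). On every grid, the solution of (1) with $k=\infty$ satisfies*
$$\|s''-f''\|_\infty\le Ch^2\|f^{(4)}\|_\infty .$$

*Proof.* *Step 1. Reduction.* Let $g=f''$, and suppose that $\int gB_i>0$ for all $i\in\mathcal N$. On the span of these $B_i$, the convex function $\lambda\mapsto\int(\frac12(\lambda^+)^2-\lambda g)$ tends to $+\infty$ along every ray from the origin. So it has a minimizer $\lambda$, and $\lambda^+$ has the moments of $g$. Since $\lambda^+$ minimizes $\int(\frac12u^2-\lambda u)$ over $u\ge0$, we obtain the known representation $s''=\lambda^+$; compare [10].

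It suffices to treat this case. Indeed, let $f_0''=(x-a)(b-x)$, and let $s_t$ be the solution for $f+tf_0$, $t>0$. Since $s+tf_0$ is feasible for that problem, $\limsup_{t\to0}\|s_t''\|_2\le\|s''\|_2$. Every weak limit point of $s_t''$ is nonnegative and has the moments of $g$, so it equals $s''$. The asserted bound passes to the weak limit.

Let $M>0$ be any bound for $\|f^{(4)}\|_\infty$, and put
$$\varepsilon:=Mh^2,\qquad\varphi:=\lambda-g,\qquad E:=s''-g=\max(\varphi,-g).$$
Then $E^+=\varphi^+$ and $E^-=\min(\varphi^-,g)$. Moreover,
$$\int EB_j=0\quad(j\in\mathcal N),\qquad\varphi(x_j)=0\quad(j\notin\mathcal N). \tag{20}$$
On the support of any $B_j$, the function $\varphi$ differs from its piecewise linear interpolant by at most $\varepsilon B_j$.

*Step 2. An integral estimate.* Let $B=B_j$, let $S$ be its support, and let $L\le2h$ be the length of $S$. For $0\le t\le1$ the set $\{x\in S:B(x)\le t\}$ has measure $tL$. We claim that
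$$\int_{\{B\ge1/2\}}\min(g,\Gamma)\,B\ge L\Bigl(\frac\Gamma{12}-\varepsilon\Bigr)\qquad\text{if } 0\le\Gamma\le\max_Sg. \tag{21}$$

On $S$ the function $g$ is within $\varepsilon/2$ of its chord, and the chord is nonnegative. Hence $\min(g,\Gamma)\ge\Gamma R-\varepsilon$, where $R$ is one of the two linear functions on $S$ with end values $0$ and $1$. Let $q:=1-R(x_j)\in[0,1]$. Substituting $t=B$ on each side of $x_j$, we find
$$\int_{\{B\ge1/2\}}RB=L\int_{1/2}^1t\bigl(t+q(1-2t)\bigr)\,dt\ge L\int_{1/2}^1t(1-t)\,dt=\frac L{12}.$$
This proves (21).

*Step 3. The upper bound.* Let $D:=\varphi(x_i)$ be the largest nodal value of $\varphi$, and suppose that $D\ge4000\varepsilon$. By (20), $i\in\mathcal N$, and some grid interval $I$ with endpoint $x_i$ satisfies
$$\int_IEB_i\le0. \tag{22}$$
Let $x_j$ be its other endpoint, let $B,S,L$ be as in Step 2, and put $T:=D-\varphi(x_j)$. Then
$$\varphi\ge D-(T+\varepsilon)B\ \text{ on } I,\qquad\varphi\le D-(T-\varepsilon)B\ \text{ on } S. \tag{23}$$
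Since $E\ge\varphi$ and $B_i=1-B$ on $I$, (22) gives $T+\varepsilon\ge3D$. In particular $\varphi(x_j)<0$, so $j\in\mathcal N$. It also follows that
$$\omega':=\frac D{T+\varepsilon}\le\frac13,\qquad\omega:=\frac D{T-\varepsilon}\le1.01\,\omega'\le0.34 .$$

On $I$ we have $E^+\ge D(1-B/\omega')^+$ and $E^-\le g$, and $E^-$ vanishes where $B\le\omega'$. So (22) gives
$$\tfrac16D\omega'(3-\omega')\le\tfrac12(1-\omega')^2\max_Ig .$$
Hence $\Gamma:=D\omega'\le\max_Sg$.

Where $B\ge1.4\,\omega$, (23) gives $\varphi\le-0.4D\le-\Gamma$, so that $E^-\ge\min(g,\Gamma)$. By (20) and (23),
$$\int_{\{B\ge1.4\omega\}}\min(g,\Gamma)\,B\le\int E^-B=\int E^+B\le\frac{LD\omega^2}6\le\frac{L\Gamma\omega}5. \tag{24}$$
Since $1.4\,\omega<\frac12$, comparison with (21) gives $\Gamma/12-\varepsilon\le0.068\,\Gamma$. Thus $\Gamma\le100\varepsilon$, and
$$\mu:=\tfrac1{40}\sqrt{\Gamma/\varepsilon}\le\tfrac14 .$$

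Choose a subinterval of $S$ of length $2\mu L$ with an endpoint at which $g\ge\Gamma$. On it, $g$ is within $2\mu^2\varepsilon=\Gamma/800$ of its chord. Hence $g\ge\Gamma/3$ on an interval $A\subset S$ of length $\mu L$. The distribution of $B$ gives $\int_AB\ge L\mu^2/2$ and $\int_{\{B<1.4\omega\}}B\le L\omega^2$. So (24) implies
$$\tfrac13\bigl(\tfrac12\mu^2-\omega^2\bigr)\le\tfrac15\omega,\qquad\text{whence}\qquad\mu^2\le1.88\,\omega\le2\omega'.$$
But $\mu^2=D\omega'/(1600\varepsilon)\ge2.5\,\omega'$, a contradiction. Therefore $\varphi\le D_1$ and $E\le D_1$ on $[a,b]$, where $D_1:=4001\varepsilon$.

*Step 4. The lower bound.* Now put $\Gamma:=12D_1$, and suppose that $E(x)<-4\Gamma$ for some $x$. Then $g(x)\ge\Gamma$ and $\varphi(x)<-4\Gamma$. One endpoint $x_j$ of a grid interval containing $x$ satisfies $\varphi(x_j)<-4\Gamma+\varepsilon$, so $j\in\mathcal N$. Where $B_j\ge\frac12$ we have
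$$\varphi\le\tfrac12(-4\Gamma+\varepsilon)+\tfrac12D_1+\varepsilon\le-\Gamma .$$
By (21) and (20),
$$L(D_1-\varepsilon)\le\int E^-B_j=\int E^+B_j\le\tfrac12LD_1,$$
which is false. Hence $E\ge-48D_1$. □

**Remark** For $\sigma$, an estimate of this kind follows from the inequality $\|\sigma''\|_\infty\le3\|f''\|_\infty$. No such inequality holds for $s$. Take the nodes $-1,0,N^2$ with clamped ends and $N$ large, and let $f''$ be the indicator function of $[-1,0]\cup[N^2-N,N^2]$. The moments are $\frac12$, $1$ and $N-\frac12$, so $s''=\lambda^+$ as in Step 1.

The last two moments force the graph of $\lambda^+$ on $[0,N^2]$ to be a triangle at the right end, with base $O(N)$ and area at least $N-\frac12$. Hence $\lambda(0)\le-cN$ for some $c>0$. The first moment gives $\frac12\le\lambda(-1)^2/(2|\lambda(0)|)$. So $\|s''\|_\infty\ge\sqrt{cN}$, although $\|f''\|_\infty=1$.

For cubic splines Theorem 4.1 is false.

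**Example 4.2** *Let $k=3$ and $f(x)=x^4$, with nodes $0,\pm1,\pm(1+t),\pm2$ and clamped ends.*

For small $t>0$ the slopes $0,\pm3,\pm5,\pm32$ satisfy (2), so the problem is feasible. By (9), $s'(1)-s'(-1)\le6$. The chord slopes on the two short intervals exceed $4$ in modulus. Hence $s'$ increases by at least $1$ on one of them, and $\|s''\|_p\ge t^{1/p-1}$. For every $p>1$ this is unbounded as $t\to0$, while $f$ and $h=1$ stay fixed.

Any bound for $\|s''\|_2$ in the cubic case must therefore involve the grid. With free ends its dependence on the local mesh ratio can be found exactly.

**Theorem 4.3** *Let $r\ge1$ and $1/r\le h_{i+1}/h_i\le r$ for all $i$. Suppose that (1) with $k=3$ and free ends is feasible. Let $s$ be its solution and $\sigma$ the natural cubic spline for the same data. Then*
$$\|s''\|_2^2\le(1+r)\,\|\sigma''\|_2^2 .$$
*For each $r$, no smaller factor works for all $n$, even if $\sigma$ is replaced by the convex best interpolant in $W^{2,2}$.*

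*Proof.* All $\alpha_i,\beta_i$ are nonnegative, and $\alpha_0=\beta_n=0$ by Lemma 2.1(ii). Put $\beta_0=\alpha_n=0$. We have
$$\beta_{i-1}\alpha_i\le\alpha_{i-1}\beta_i,\qquad i=1,\dots,n. \tag{25}$$
Indeed, if $\lambda_{i-1},\lambda_i\ge0$, then $\beta_{i-1}\le\lambda_{i-1}=\alpha_{i-1}$ and $\alpha_i\le\lambda_i=\beta_i$. Otherwise the left side vanishes.

Let $w\ge0$ be linear on each $I_i$, with values $\beta_{i-1}$ at $x_{i-1}$ and $\alpha_i$ at $x_i$. By (25) and the mesh condition,
$$\|w\|_2^2=\sum_i\frac{h_i}3(\beta_{i-1}^2+\beta_{i-1}\alpha_i+\alpha_i^2)\le r\sum_i\frac{h_i}3(\alpha_{i-1}^2+\alpha_{i-1}\beta_i+\beta_i^2)=r\|s''\|_2^2 .$$
The function $v:=(s''+w)/(1+r)$ is continuous and piecewise linear, and it vanishes at $a$ and $b$. Hence $\langle\sigma'',v\rangle=\langle s'',v\rangle$, and
$$\|\sigma''\|_2^2\ge2\langle s'',v\rangle-\|v\|_2^2=\frac{(1+2r)\|s''\|_2^2+2r\langle s'',w\rangle-\|w\|_2^2}{(1+r)^2}\ge\frac{\|s''\|_2^2}{1+r}.$$

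For sharpness let $n=2N+2$, with $h_i=r$ for odd $i$ and $h_i=1$ for even $i$. Take
$$\lambda_{2j-1}=-2j\quad(1\le j\le N+1),\qquad\lambda_{2j}=j+1\quad(1\le j\le N).$$
By (8), the corresponding convex best interpolant has $s''=B_{2j}$ on $I_{2j}$ for $1\le j\le N$, and $s''=0$ elsewhere. So $\|s''\|_2^2=N/3$.

Define $u:=(1+r)^{-1}\sum_{j=0}^{N-1}B_{2j}$ on $[a,x_{2N-1}]$ and $u:=0$ on $[x_{2N},b]$. On $I_{2N}$ let $u$ be a translate of a fixed bounded nonnegative function whose integrals against $B_{2N-1}$ and $B_{2N}$ are $\frac1{6(1+r)}$ and $\frac13$. Then $u\ge0$ has the moments of $s''$, so it is the second derivative of a convex interpolant in $W^{2,2}$. Since $\|u\|_2^2=\frac N{3(1+r)}+O(1)$, the assertion follows as $N\to\infty$. □

## 5 Conclusions

The generalized Hessians found in [12] need not be diagonally dominant, and the convex best $C^1$ interpolant is not uniformly stable. Its order of accuracy is unaffected. Whenever it exists and the end condition (4) holds, it approximates a convex $f\in W^{4,\infty}$ with order four, and $f'$ with order three, on arbitrary grids. The same is true in every higher degree and in $W^{2,2}$. The second derivative separates the two extreme cases: it converges uniformly with order two in $W^{2,2}$, while for cubic splines no bound independent of the grid exists.

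We have not determined the best constants in (18) and (19). It would be interesting to know whether the constants $\frac5{384}$ and $\frac1{24}$ of Hall and Meyer remain valid for $k=\infty$, and whether Theorem 4.1 holds for some finite $k\ge4$.
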